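\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}

\title{\bf Time-Optimal Simultaneous Arrival Without Memory: A Logarithmic Range Threshold for the Dubins Virtual Time, and How to Make It Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A team of constant-speed robots with bounded turning rates must reach prescribed points at one instant. We ask when a memoryless law, in which each robot broadcasts one number determined by its current state, can do this as fast as a centralized planner. Communication is exact and instantaneous, terminal headings are free, collisions are ignored, and the robots share a bound $\tau$ on the time needed to turn one radian. We first consider max-consensus on the Dubins time-to-go, where a robot that hears no larger value flies its shortest path. On every connected undirected graph of diameter $D\ge2$, the initial time-to-go beyond which such a law can be optimal for all heterogeneous fleets is $\Theta(\tau\log D)$. We then remove the dependence on the network by changing the virtual time. An explicit memoryless law achieves exact simultaneous arrival from every initial state, in every dimension $n\ge2$, on every strongly connected digraph of unknown size. The robots arrive by time $\max\{t^*,35\tau\}$, where $t^*$ is the centralized optimum. On a graph that is not complete, no memoryless law can replace $35\tau$ by $\tau$.
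\end{abstract}

\section{Introduction}

A fixed-wing vehicle that is ahead of schedule cannot stop. It must lengthen its path, and near its target some lengths are unavailable. A team of such vehicles that has to arrive together must therefore settle on a common time while it is moving, and before any member gets too close.

Earlier approaches fall into three groups. Guidance laws regulate an estimate of the time-to-go, either to a given value \cite{jeon} or by consensus \cite{li}, including max-consensus \cite{zadka,singh}. The method of \cite{tran} builds the coordination on single-vehicle time-optimal controllers. Planning methods describe the attainable path lengths \cite{ding,chen} or compute synchronized trajectories for a fleet \cite{feurgard,hellander}. Vector-field methods encode the schedule in the field. In \cite{rando}, robots with a common clock agree on an arrival time before the mission, and no bound is imposed on the turning rate.

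The closest work is that of Xiao, Lu, Yao, Liu and Wang \cite{xiao}. Each robot broadcasts its Dubins minimum time, called its virtual time, and steers toward the largest value that it hears. Nothing is stored or relayed. They show that no robot arrives before the others. They also show that the arrival time is optimal at infinite gain, under an inequality containing a sum over the whole team. Global convergence near the targets and the three-dimensional case are left open.

This raises two questions. How far away must the robots start for a mechanism of this kind to be optimal? Can any law with the same single scalar message succeed from all initial states, with an optimality guarantee that does not deteriorate as the team grows?

Both answers turn on one fact. When a robot leaves its line of sight by an angle $\phi$, its Dubins time changes only by $O(\phi^3)$. The robot is therefore slow to pass on the news that it must wait, and these delays can accumulate across a network. A virtual time that is linear in $\phi$ responds at once. It can still coincide with the Dubins time in straight flight, so that the last robot loses nothing.

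\textbf{Contributions:}
Assume exact and instantaneous communication, free terminal headings, no collision constraints, and a shared bound $\tau$ on the time needed to turn one radian.

1) Consider laws under which a robot with a locally largest Dubins time flies its shortest path. On every connected undirected graph of diameter $D\ge2$, the threshold for optimality over all heterogeneous fleets is $\Theta(\tau\log D)$ (Corollary~\ref{cor}). On a directed ring of $N\ge10$ robots it is at least $N\tau/10$.

2) A law based on a new virtual time achieves simultaneous arrival from every initial state, in every dimension $n\ge2$, on every strongly connected digraph (Theorem~\ref{thm:main}). It uses no memory, clock, identifiers or information about the graph. It is exactly optimal whenever $t^*\ge35\tau$. One distant robot suffices for this, even if all others start next to their targets.

3) On every graph that is not complete, a threshold of order $\tau$ is unavoidable for memoryless laws (Theorem~\ref{thm:near}).

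\textbf{Notations:}
Vectors are set in boldface, and $\mathrm{Sat}_0^1(x)=\min\{1,\max\{0,x\}\}$. Robot indices are omitted when only one robot is involved.

\textbf{Graphs:}
Robot $i$ hears the robots in $\mathcal N_i$. These sets define the communication graph $\mathcal G$, whose diameter is $D$. The graph is fixed unless stated otherwise. A \emph{switching} graph is right-continuous in time and changes finitely often on bounded intervals.

\section{Preliminaries and Problem Formulation}

Consider $N\ge2$ robots in $\mathbb R^n$, $n\ge2$, with positions $\boldsymbol p_i$, unit headings $\boldsymbol e_i$ and constant speeds $v_i>0$:
\begin{equation}\label{model}
\dot{\boldsymbol p}_i=v_i\boldsymbol e_i,\quad
\dot{\boldsymbol e}_i=\boldsymbol a_i,\quad
\boldsymbol a_i\perp\boldsymbol e_i,\quad
\|\boldsymbol a_i\|\le\bar\omega_i .
\end{equation}
For $n=2$ this is the model of \cite{xiao}. The targets satisfy $\boldsymbol p_i^d\ne\boldsymbol p_i(0)$.

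All robots know a number $\tau\ge\max_i1/\bar\omega_i$. We measure time in units of $\tau$, and the lengths of robot $i$ in units of $v_i\tau$. Each robot then has unit speed and turning radius $\rho_i=1/(\bar\omega_i\tau)\le1$. A \emph{fleet} is a choice of radii $\rho_i\in(0,1]$.

Let $r$ be the distance to the target, and let $\phi\in[0,\pi]$ be the angle between the heading and the direction of the target. For $0<\phi<\pi$, let $\boldsymbol\nu$ be the unit vector along the component of $\boldsymbol p^d-\boldsymbol p$ normal to $\boldsymbol e$. Put $u=\boldsymbol a^\top\boldsymbol\nu$. Then
\begin{equation}\label{polar}
\dot r=-\cos\phi,\qquad
\dot\phi=\frac{\sin\phi}{r}-u,\qquad |u|\le\frac1\rho .
\end{equation}
Every motion satisfies \eqref{polar} almost everywhere, with $u=0$ where $\phi\in\{0,\pi\}$. Conversely, every solution of \eqref{polar} in $r>0$, $0\le\phi\le\pi$ is realized by a planar motion. Minimum times therefore do not depend on $n$.

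Our laws command $\boldsymbol a=u\boldsymbol\nu$. At $\phi\in\{0,\pi\}$, the normal $\boldsymbol\nu$ is chosen by any fixed rule. The commands will satisfy $u\le0$ at $\phi=0$ and $u\ge0$ at $\phi=\pi$, so \eqref{polar} holds there for right derivatives.

\begin{problem}\label{prob}
Find inputs and a time $t_f$ such that the following hold.

1) (\textbf{Simultaneous Arrival}) $r_i(t_f)=0$ for all $i$.

2) (\textbf{No Premature Arrival}) $r_i(t)>0$ for all $i$ and $t<t_f$.

3) (\textbf{Constraint Satisfaction}) The motion obeys \eqref{model}.
\end{problem}

\begin{definition}[Optimal Arrival Time]
The time $t^*$ is the infimum of $t_f$ over all motions that solve Problem~\ref{prob}, including centrally planned ones. The \emph{Dubins virtual time} $T_i$ is the minimum time in which robot $i$ alone can reach its target from its current state.
\end{definition}

Clearly $t^*\ge\max_iT_i(0)$.

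\begin{definition}[Memoryless Law]
Under a \emph{memoryless law}, each robot broadcasts a function of its own current state. Its input is a function of that state and of the messages currently received. A \emph{solution} is a motion whose right derivative equals the commanded one at every instant, continued as far as possible until some robot reaches its target. The law \emph{succeeds} from an initial state if a solution exists and every solution solves Problem~\ref{prob}. It is \emph{time-optimal} from that state if, in addition, $t_f=t^*$ for every solution.
\end{definition}

\begin{remark}
With memory and instantaneous relaying, the robots could flood the network with their data and plan centrally. Under a memoryless law, a robot can pass information on only by moving.
\end{remark}

\section{Max-Consensus on the Dubins Virtual Time}

\subsection{Virtual Time Variable}

We use the following known fact \cite{bui}. If $r>2\rho$, a shortest path turns toward the target at the maximal rate until $\phi=0$ and is then straight. Its input is
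\begin{equation}\label{ustar}
u^*=1/\rho\ \text{ if }\phi>0,\qquad u^*=0\ \text{ if }\phi=0 .
\end{equation}
Let $\psi\in[0,2\pi)$ be the angle of the arc and $\ell$ the length of the segment. Then $T=\ell+\rho\psi$ is smooth in $(r,\phi)$ for $r>2\rho$.

Let $(\boldsymbol e_\psi,\boldsymbol\nu_\psi)$ be the frame $(\boldsymbol e,\boldsymbol\nu)$ rotated by $\psi$, so that $\boldsymbol p^d=\boldsymbol p+\rho\boldsymbol\nu-\rho\boldsymbol\nu_\psi+\ell\boldsymbol e_\psi$. Differentiate this identity along a planar motion and put $w=1-\rho u\in[0,2]$. This gives
\begin{equation}\label{Tpsi}
\dot T=-1+w(1-\cos\psi),\quad
\dot\psi=\frac{w-1}{\rho}+\frac{w\sin\psi}{\ell}.
\end{equation}

We also need two bounds:
\begin{align}
T&\le r+(2\pi+1)\rho, \label{b1}\\
T&\le r+2\rho(\phi-\sin\phi)\quad\text{if }r>2\rho\phi. \label{b2}
\end{align}
For \eqref{b1}, follow the turning circle on the side away from the target until the heading points at the target. The remaining segment is at most $r+\rho$. For \eqref{b2}, impose $\dot\phi=-1/(2\rho)$ until $\phi=0$. This is admissible because $r-2\rho\phi$ does not decrease.

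\begin{definition}[Greedy Law]
A motion is \emph{greedy} if, at almost every time, each robot with $T_i\ge\max_{j\in\mathcal N_i}T_j$ applies a minimum-time input. A \emph{greedy law} is a memoryless law with messages $T_i$ that commands such an input whenever this inequality holds. The \emph{threshold} $R(\mathcal G)$ is the infimum of the numbers $R$ for which some greedy law on $\mathcal G$ is time-optimal, for every fleet, from every state with $\min_iT_i\ge R$.
\end{definition}

The law of \cite{xiao} is greedy when each robot includes its own virtual time in the maximum, as the analysis there assumes. A robot that hears a larger value is not restricted by the definition.

The next lemma lets robots with different radii wait according to the same schedule.

\begin{lemma}[Waiting Curve]\label{lem:wait}
Let $b\ge13$ and $\rho\le1$. There is an admissible planar motion from $(r,\phi)=(b,0)$ along which $T=b-2\tanh(t/2)$ and $\psi<\pi$ for all $t\ge0$. Its input is continuous and never equals $u^*$.
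\end{lemma}

\begin{proof}
Put $s=\tanh(t/2)$, $\ell=b-2s-\rho\psi$ and $w=s^2/(1-\cos\psi)$. The first equation in \eqref{Tpsi} then holds. With $\psi=tz$, the second becomes $t\dot z=F(t,z)$, where $F$ is analytic near $\{0\}\times(0,\infty)$ and
\[
F(0,z)=\frac1\rho\Big(\frac1{2z^2}-1\Big)-z .
\]
This function has a zero $z_0\in(0,1)$, at which $\partial_zF<0$. The Briot--Bouquet theorem \cite{hille} gives an analytic solution with $z(0)=z_0$ whenever $F(0,z_0)=0$ and $\partial_zF(0,z_0)$ is not a positive integer. For this solution $w(0)=1+\rho z_0\in(1,2)$.

The solution cannot reach $\psi=\pi$, where $w\le1/2$ and $\dot\psi<0$. Suppose that $2(1-\cos\psi)-s^2$ first returns to zero at some $t>0$. There $w=2$, $\dot\psi\ge1$ and $\sin\psi\ge\sqrt3s/2$. Since $\dot s\le1/2$, the derivative of this expression is at least $(\sqrt3-1)s>0$, a contradiction. The solution therefore continues for all time with $0<w<2$.
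\end{proof}

\subsection{A Logarithmic Lower Bound}

\begin{theorem}[Lower Bound]\label{thm:low}
Let $\mathcal G$ be connected and undirected with $D\ge256$, and put $K=\lfloor\log_2D\rfloor+1$. Alternatively, let $\mathcal G$ be a directed ring with $N\ge10$, and put $K=N-1$. There are a fleet with $\rho_i\in\{1/4,1\}$ and an initial state with
\[
\min_iT_i\ge\frac52+\frac{K-1}{10}
\]
from which no greedy motion solves Problem~\ref{prob} at time $t^*$.
\end{theorem}

\begin{proof}
First, we choose a robot $o$ and give every other robot a rank in $\{1,\dots,K\}$. All ranks will occur, and the following will hold for $2\le k\le K$.

(P) Some set $S_k$ with $o\notin S_k$ contains all robots of rank $k$ and none of higher rank. Every robot outside $S_k$ that is heard by a member of $S_k$ has rank $k-1$.

On the directed ring, rank the robots by their distance downstream of $o$, and let $S_k$ consist of the robot of rank $k$. In the undirected case, let $o$ be an end of a diameter and let $d(i)$ be the distance from $o$. Give $i$ rank $k$ if $d(i)$ is an odd multiple of $2^{k-1}$. Let $S_k$ consist of the robots for which $d(i)$ differs from such a multiple by less than $2^{k-2}$. Property (P) holds because $d$ changes by at most one along an edge.

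Give one robot $q$ of rank $K$ radius $1$, and all other robots radius $1/4$. Define
\[
t_k=\frac{k-1}5,\qquad h_k=\frac52+\frac{K+k-2}{10},
\]
and $M=t_K+1+\pi$. Note that $h_k-t_k\ge5/2$, with equality for $k=K$. All robots start with $\phi=0$. Those of rank $k$ start at $r=h_k$, and $o$ starts at $r=M>h_K$.

Since $K\ge9$, every initial range exceeds $4\rho_i$. A segment of length $4\rho$ can be lengthened by any amount without moving backward; compare \cite[Lemma~2]{chen}. Indeed, use alternating arcs of angles $\theta,2\theta,\theta$ with $\theta\le\pi/2$, and at $\theta=\pi/2$ insert two equal pieces perpendicular to the segment. Hence $t^*=M$.

Suppose that a greedy motion solves Problem~\ref{prob} at time $M$. The functions $x_i=t+\max\{T_i,5/2\}$ are Lipschitz on $[0,t_K]$. For radius $1/4$, this holds because $T$ is smooth for $r>1/2$ and, by \eqref{b1}, below $5/2$ for $r\le3/5$. For $q$, it holds because $r_q\ge5/2$.

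Next, we show by induction that robots of rank $k$ fly straight during $[0,t_k]$. The case $k=1$ is trivial. Let $k\ge2$ and let $j$ have rank $k-1$. At time $t_{k-1}+\delta$, with $0\le\delta\le1/5$, we have $r_j>2$. Thus $|\dot\phi_j|\le9/2$ and $\phi_j\le9\delta/2$. Consequently,
\[
\frac{d}{dt}\Big(t+r_j+\frac{\phi_j-\sin\phi_j}{2}\Big)
=(1-\cos\phi_j)\Big(1+\frac{\dot\phi_j}2\Big)
\]
is at most $33\delta^2$. By \eqref{b2},
\begin{equation}\label{shield}
t+T_j\le h_{k-1}+\tfrac{11}{125}<h_k\quad\text{on }[0,t_k].
\end{equation}

Let $\bar x=\max_{i\in S_k}x_i$, so that $\bar x(0)=h_k$. Consider a time $t\le t_k$ with $\bar x(t)>h_k$. Every maximizer $i$ has $T_i>5/2$. By (P) and \eqref{shield}, it hears no larger virtual time. For almost every such $t$, it therefore applies a minimum-time input, and $\dot x_i=0$. Thus $\bar x$ has zero derivative almost everywhere on $\{\bar x>h_k\}$, which forces $\bar x\le h_k$ on $[0,t_k]$. A robot of rank $k$ then satisfies
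\[
h_k\le t+r_i\le x_i\le h_k ,
\]
so it flies straight. This completes the induction.

Finally, at time $t_K$ robot $q$ has $(r,\phi)=(5/2,0)$. In one further unit of time it deviates from straight flight by less than $\int_0^1\delta\,d\delta=1/2$, so that $r_q<2$. Exactly $\pi$ time units then remain. Projecting the remaining path on its tangent at the midpoint shows that its chord is at least $\int_{-\pi/2}^{\pi/2}\cos\delta\,d\delta=2$. (This is a case of Schwarz's classical inequality; see \cite{dubins}.) Hence $q$ cannot be at its target at time $M$, a contradiction.
\end{proof}

\subsection{A Matching Control Mechanism}

The upper bound merges synchronized groups in rounds, as in distributed spanning-tree algorithms \cite{ghs}. The robots have no round counter, so the value of $T_i$ selects the round.

\begin{theorem}[Upper Bound]\label{thm:up}
For every connected undirected graph $\mathcal G$ there is a greedy law, depending on $\mathcal G$, that is time-optimal for every fleet from every state with
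\[
\min_iT_i\ge14(\lfloor\log_2D\rfloor+2).
\]
\end{theorem}

\begin{proof}
Put $K=\lfloor\log_2D\rfloor+1$. Call the intervals $(7m,7m+7]$, $m=2K,\dots,1$, \emph{cells}. In each cell, robot $i$ is assigned a set of \emph{sources} in $\mathcal N_i$ and a level $b_i\in(7m+6,7m+7)$. We require $b_j>b_i$ for every source $j$ of $i$. The assignments are specified below.

Robot $i$ applies the input of Lemma~\ref{lem:wait} if its state lies on the waiting curve starting at its level $b_i$ in the current cell, and some source has $T_j>T_i$. Otherwise it applies a minimum-time input. This law is greedy. A solution cannot leave the curve while a source has $T_j>T_i$, because its right derivative on leaving would correspond to $u^*$.

Every robot completes its initial turn before entering the first cell. Each $T_i$ is strictly decreasing. Let $X_i(h)$ be $h$ plus the time at which $T_i=h$. At that time, $T_j>T_i$ holds exactly when $X_j(h)>X_i(h)$.

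Consider a cell that all robots enter with $\phi=0$, and let $\alpha_i$ be the value of $X_i$ at its top. Define recursively
\[
\beta_i=\max\big(\{\alpha_i\}\cup\{\beta_j:j\text{ is a source of }i\}\big).
\]
With $s=(b_i-h)/2$, put $\Gamma_i(h)=2(\operatorname{artanh}s-s)$ for $0\le s<1$. Extend $\Gamma_i$ by $0$ for $s<0$ and by $\infty$ for $s\ge1$. This is the delay accumulated on the waiting curve. Assume that

(Q) every source $j$ of a robot $i$ either has $\alpha_j\ge\alpha_i$ or has no sources itself.

We claim that, throughout the cell,
\begin{equation}\label{cell}
X_i(h)=\min\{\alpha_i+\Gamma_i(h),\ \beta_i\}.
\end{equation}
Use induction in decreasing order of $b_i$. All sources of $i$ satisfy $X_j\le\beta_i$. If $\beta_i=\alpha_i$, robot $i$ therefore never waits. Otherwise, choose a source $j$ with $\beta_j=\beta_i$. In both cases of (Q), $\alpha_j\ge\alpha_i$. Moreover, $\Gamma_j>\Gamma_i$ on $(b_i-2,b_i]$. On this interval, $X_j>\alpha_i+\Gamma_i$ as long as $\alpha_i+\Gamma_i<\beta_i$. So robot $i$ starts waiting at $b_i$, stops exactly when $X_i=\beta_i$, and does not wait again in the cell. This proves \eqref{cell}. The robot stops waiting with $T_i>7m+4$ and $\psi_i<\pi$, so it leaves the cell with $\phi_i=0$.

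It remains to assign the sources. Fix a breadth-first spanning tree. Its depth is less than $2^K$. A \emph{$k$-block} is a component obtained by detaching from its parent every robot whose depth is a positive multiple of $2^k$. The $0$-blocks are single robots, and the only $K$-block is the whole tree. For $k\ge1$, a $k$-block $B$ consists of an upper $(k-1)$-block $B'$ and other $(k-1)$-blocks attached directly below $B'$.

Round $k=1,\dots,K$ uses the next two cells. Suppose that on entering it, $X_i$ equals the largest initial virtual time in the $(k-1)$-block of $i$. This holds for $k=1$.

In the first cell, the sources of each robot in $B'$ are its children. The other robots of $B$ have no sources. Condition (Q) holds. By \eqref{cell}, the exit values are nonincreasing from parent to child within $B$, and the top robot has the maximum over $B$.

In the second cell, each robot of $B$ except the top one has its parent as its only source. Again (Q) holds, and all robots of $B$ exit with that maximum. In both cells, the levels $b_i$ can be taken strictly monotone in the depth.

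After round $K$, all robots have $\phi_i=0$ and $X_i=\max_jT_j(0)$. They fly straight and arrive together at that time, which is therefore $t^*$.
\end{proof}

At short range there is an obstruction for every memoryless law, greedy or not.

\begin{theorem}[Short Range]\label{thm:near}
Let all $\rho_j=1$, and suppose that some robot $i$ does not hear some robot $k\ne i$. No memoryless law is time-optimal from all states with $\min_jT_j\ge1$, even if the robots broadcast their full states.
\end{theorem}

\begin{proof}
Consider a path from $(r,\phi)=(1,0)$ that first reaches the target at a time $L<\pi/2$. Any two of its headings make an acute angle, so $\phi<\pi/2$ and $r$ is strictly decreasing. By \eqref{polar}, $g=r\sin\phi$ satisfies $dg/dr=ru$. It vanishes at $r=0$ and $r=1$. Hence
\[
g\le\tfrac12\min\{r^2,1-r^2\},\qquad
L=\int_0^1\frac{dr}{\sqrt{1-g^2/r^2}}.
\]
The bound on $g$ is attained by $u=-1$ for $r>1/\sqrt2$ and $u=1$ afterward. The duration $L_0$ of this path satisfies $1<L_0\le2/\sqrt3<\pi/2$. Every path of duration $L_0$ has this same $g$, and so starts by turning at the full rate.

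If all robots start at $(1,0)$, then $t^*=1$, and the initial input of robot $i$ must be zero. If robot $k$ starts at $(L_0,0)$ instead, then $t^*=L_0$, and that input must have norm one. Robot $i$ has the same initial state and messages in both cases.
\end{proof}

\begin{corollary}\label{cor}
Every connected undirected graph with $D\ge2$ satisfies
\[
\tfrac1{10}\log_2D\le R(\mathcal G)\le14(\log_2D+2).
\]
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{thm:up}. The lower bound follows from Theorem~\ref{thm:low} if $D\ge256$, and from Theorem~\ref{thm:near} otherwise.
\end{proof}

\section{Max-Consensus on a Modified Virtual Time}

Theorem~\ref{thm:low} shows that no choice of gains makes a greedy law optimal beyond a range independent of the network. This section obtains such a range by changing the quantity that is broadcast.

\subsection{Virtual Time Variable}

Define
\begin{equation}\label{W}
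W(r,\phi)=r+\frac{r^2\phi}{24},\qquad
\Phi(r)=\min\Big\{\frac r4,\frac\pi2\Big\}.
\end{equation}
In straight flight $W=T$, but $\partial W/\partial\phi>0$ there. The value of first-order timing sensitivity is also stressed in \cite{rando}, where it is obtained by curving the nominal paths. Here straight flight remains a nominal path, which preserves optimality.

\begin{definition}[Workspace Partitioning]
The \emph{corridor} and the \emph{escape region} are
\begin{align*}
\mathcal C&=\{\phi<\Phi(r),\ W\le10\},\\
\mathcal E&=\{\phi\ge\Phi(r),\ r<7\}.
\end{align*}
The remaining states form the \emph{approach region} $\mathcal A$. The \emph{modified virtual time} is $V=W$ on $\mathcal C$ and $V=10$ elsewhere.
\end{definition}

We have $W(2\pi,\pi/2)<9$ and $W(7,\pi/2)>10$. Thus $W\ge9$ and $\phi\le\pi/2$ imply $r>2\pi$. It follows that
\begin{equation}\label{A}
\mathcal A=\{\phi\ge\tfrac\pi2,\ r\ge7\}\cup\{\phi<\tfrac\pi2,\ W>10\},
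\end{equation}
and that $r>2\pi$ on $\mathcal A$.

For a rate $\sigma\in[0,1]$, put
\begin{equation}\label{U}
U(r,\phi,\sigma)=\frac{\sin\phi-2\phi\cos\phi}{r}+\frac{24(\sigma-\cos\phi)}{r^2}.
\end{equation}
Substitution in \eqref{polar} gives, for any input $u$,
\begin{equation}\label{Wdot}
\dot W=-\sigma+\frac{r^2}{24}(U-u).
\end{equation}

\begin{lemma}[Corridor]\label{lem:C}
Let $\sigma\in[0,1]$, with $\sigma=1$ whenever $W\le9$. Then $|U|\le1$ on $\mathcal C$. Under $u=U$ we have $\dot W=-\sigma$, and a robot in $\mathcal C$ stays there until it reaches its target. It does so exactly when $W$ reaches zero.
\end{lemma}

\begin{proof}
For $0\le\phi<\pi/2$ we have $\phi\cos\phi\le\sin\phi\le\phi$. The first term of \eqref{U} is therefore at most $\phi/r<1/4$ in absolute value. If $\sigma=1$, the second term lies between $0$ and $12\phi^2/r^2<3/4$. Otherwise $r>2\pi$, and its absolute value is at most $24/r^2<3/4$. Hence $|U|\le1$.

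Under $u=U$, \eqref{Wdot} gives $\dot W=-\sigma$, and
\[
\dot\phi=\frac{2\phi\cos\phi}{r}+\frac{24(\cos\phi-\sigma)}{r^2}.
\]
This is nonnegative at $\phi=0$. While $r$ is bounded away from zero, it is at most a constant times $\cos\phi$. So $\phi$ cannot reach $\pi/2$ in finite time.

On the remaining boundary $\phi=r/4<\pi/2$ we have $W<9$ and $\sigma=1$. There,
\[
\frac d{dt}\Big(\phi-\frac r4\Big)=\frac34\cos\phi-\frac{3(1-\cos\phi)}{2\phi^2}<0,
\]
because $\phi^2\cos\phi\le\phi^2\cos^2(\phi/2)<4\sin^2(\phi/2)$. This boundary is not reached either. The last claim follows from $r\le W\le r+r^3/96$ on $\mathcal C$.
\end{proof}

Thus a robot with $9<V\le10$ in the corridor can stop and restart its countdown at any instant, without exceeding its turning rate.

\subsection{Max-Consensus Control Mechanism}

Robot $i$ broadcasts $V_i$. We call the level $V=9$ the \emph{gate}, and write
\[
y_i=V_i-9,\qquad Y_i=\max_{j\in\mathcal N_i\cup\{i\}}|y_j| .
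\]
For $y_i>0$, define
\begin{equation}\label{sigma}
\sigma_i=\mathrm{Sat}_0^1\Big(1+\frac1{Y_i}-\frac1{y_i}\Big).
\end{equation}
Regard $1/y_i$ as a counter that must reach infinity before the gate is passed. A robot pauses when its counter is one ahead of a neighbor's. This combines the rule of a network synchronizer \cite{awerbuch} with a singular gain of the kind used in funnel coupling \cite{funnel}.

The control law has five modes. The current state and messages determine the mode.

\textbf{Approach:} In $\mathcal A$, apply $u^*$ from \eqref{ustar}.

\textbf{Escape:} In $\mathcal E$, apply $u_i=-1$ if $\phi_i<\pi$, and $u_i=0$ if $\phi_i=\pi$.

\textbf{Gate:} In $\mathcal C$ with $V_i>9$, apply $u_i=U(r_i,\phi_i,\sigma_i)$.

\textbf{Abort:} In $\mathcal C$ with $V_i\le2$ and $\max_{j\in\mathcal N_i}V_j\ge2V_i$, apply $u_i=-1$.

\textbf{Final:} In all other cases, apply $u_i=U(r_i,\phi_i,1)$.

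All these inputs are admissible by Lemma~\ref{lem:C}.

\begin{lemma}[Mode Transitions]\label{lem:modes}
For as long as a solution runs, the following hold.

1) A robot in approach mode with Dubins time $T$ passes to gate mode, at $V=10$, within time $\max\{T-10,6\pi/5\}$. If it starts at $r=7$, it does so within time $7-4\pi/5$.

2) A robot in escape mode passes to approach mode, at $r=7$, within time $7+\pi$. It does not meet its target.

3) A robot leaves gate mode only by entering final mode at $V=9$.

4) A robot in final or abort mode stays in these two modes for at most time $10$. It then either reaches its target in final mode or enters escape mode. It can pass from abort to final mode only when the graph switches.
\end{lemma}

\begin{proof}
1) Since $r>2\pi$, we have $\dot\phi<-5/6$ until $\phi=0$, after which $\phi$ stays zero. While $\phi>\pi/2$, the range increases. By \eqref{A}, the robot therefore leaves $\mathcal A$ only at $W=10$ with $\phi<\pi/2$, which is a point of $\mathcal C$.

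If $\phi=0$ at that point, the Dubins time is $10$, so the elapsed time is $T-10$. Otherwise the robot is still turning, and less than $6\pi/5$ has elapsed. Also, $r+\frac65(\phi-\sin\phi)$ decreases at rate at least one and stays above $2\pi$. This gives the bound for $r=7$.

2) We have $\dot\phi\ge1$ until $\phi=\pi$, and $\dot r\le0$ while $\phi\le\pi/2$. So $\phi\ge\Phi(r)$ persists, and the only exit is at $r=7$. The quantity $r+\phi+\sin\phi$ increases at rate at least one and is at most $7+\pi$. Under $u=-1$, the product $r(r+2\sin\phi)$ is constant, which keeps $r$ away from zero. At $\phi=\pi$ the range increases.

3) This follows from Lemma~\ref{lem:C}. Note that $\sigma_i=1/Y_i>0$ at $V_i=10$, so the robot moves strictly into the corridor there.

4) In final mode, $\dot V=-1$ and the robot stays in $\mathcal C$. In abort mode, $r\le2$, and \eqref{Wdot} gives
\[
\dot V=-1+\frac{r^2}{24}\big(U(r,\phi,1)+1\big)\in[-1,-2/3].
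\]
The total time is therefore at most $7+3$. As in 2), an aborting robot cannot reach its target. It can leave $\mathcal C$ only through $\phi=r/4$, into $\mathcal E$.

In every mode, a message decreases at rate at most one, and all its jumps are upward. While the graph is fixed and robot $i$ aborts, $\max_{j\in\mathcal N_i}V_j-2V_i$ thus increases at rate at least $1/3$. So the abort condition persists.
\end{proof}

\subsection{Convergence Analysis}

\begin{theorem}[Global Arrival and Optimality]\label{thm:main}
Let $\mathcal G$ be a fixed or switching digraph that is strongly connected at every instant. For every fleet and every $n\ge2$, the five-mode law succeeds from every initial state, and
\[
t_f\le\max\Big\{\max_iT_i(0),\ 35\Big\}\le\max\{t^*,35\}.
\]
In particular, the law is time-optimal whenever $t^*\ge35$, that is, $t^*\ge35\tau$ in physical units.
\end{theorem}

\begin{proof}
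First, we construct the solution. Fix the graph and the modes, counting the straight parts of approach and escape separately. The closed loop in the variables $(r_i,\phi_i)$ is then a locally Lipschitz differential equation. The inequalities in the proof of Lemma~\ref{lem:modes} show that, from any instant, each mode is kept for a positive time.

Let $t_0$ be the first time at which some robot reaches its target or passes from gate to final mode. Before $t_0$, each robot moves forward through the list
\[
\text{final, abort, escape, approach, gate},
\]
apart from returns from abort to final at graph switches. There are thus finitely many mode changes on each bounded part of $[0,t_0)$. Concatenation gives a solution up to $t_0$. It is unique in the variables $(r_i,\phi_i)$, and it is realized in $\mathbb R^n$ by piecewise planar motions.

Next, we bound $t_0$. Put
\[
t_1=\max\Big\{\max_iT_i(0)-10,\ 25\Big\}.
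\]
Since $10+(7+\pi)+(7-4\pi/5)<25$, Lemma~\ref{lem:modes} shows that all robots are in gate mode whenever $t_1\le t<t_0$. Then $0<y_i\le1$ for all $i$. Every robot with the largest $y_i$ has $Y_i=y_i$ and $\sigma_i=1$. So $\max_iy_i$ decreases at unit rate, and $t_0\le t_1+1$.

On some interval $(t_0-\varepsilon,t_0)$ the graph and all modes are constant. Each $V_j$ has a limit as $t\uparrow t_0$. There are two cases.

\textbf{Case 1:} Some robot $i$ reaches its target at $t_0$. It is in final mode and $V_i\to0$. As it does not abort, $V_j<2V_i$ near $t_0$ for every $j\in\mathcal N_i$. Hence $r_j\le V_j\to0$, and $j$ also arrives at $t_0$. By strong connectivity, all robots arrive at $t_f=t_0$.

\textbf{Case 2:} Some robot $i$ is in gate mode and $y_i\to0$. Let $j\in\mathcal N_i$. If $|y_j|$ had a positive limit, $1/Y_i$ would stay bounded. By \eqref{sigma}, $\sigma_i$ would vanish near $t_0$, and $y_i$ would be a positive constant there. This is a contradiction, so $V_j\to9$.

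Robot $j$ is not in approach or escape mode, where $V_j=10$. Nor is it in final or abort mode, where $V_j\le9$ is strictly decreasing. So $j$ is also in gate mode with $y_j\to0$. By strong connectivity, all robots reach the gate at $t_0$.

From then on all messages equal $9-(t-t_0)$, and the abort condition is never met. By Lemma~\ref{lem:C}, all robots first reach their targets at $t_f=t_0+9$.

In both cases $t_f\le t_1+10$, which is the stated bound. Optimality follows from $t_f\ge t^*\ge\max_iT_i(0)$.
\end{proof}

\begin{remark}
For a fixed graph, strong connectivity is necessary for success from all states. Without it, some proper subset of the robots hears nobody outside. Its arrival time cannot depend on an outsider, who may start arbitrarily far away. By Theorem~\ref{thm:near}, no memoryless law on a graph that is not complete can replace $35$ by $1$.
\end{remark}

The singular rule \eqref{sigma} needs exact messages, and we claim no robustness for it. For robots that start outside the corridor, a finite-gain version tolerates errors.

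\begin{proposition}[Inexact Messages]
Let $\mathcal G$ be fixed and strongly connected, and let all robots start outside $\mathcal C$. Suppose that robot $i$ has an estimate $\hat m_i$ of $\max_{j\in\mathcal N_i}V_j$ with error at most $\eta$, where $0<3\eta D<1$. Remove the abort mode, let each robot fly until its own arrival, and replace \eqref{sigma} by
\[
\sigma_i=\mathrm{Sat}_0^1\big(2-(\hat m_i-V_i)/\eta\big).
\]
In every resulting motion, all robots arrive by time $\max\{t^*,35\}$, and their arrival times differ by at most $3\eta D$.
\end{proposition}

\begin{proof}
All $V_i$ start at $10$ and are continuous and nonincreasing. A robot in gate mode with $V_j-V_i\ge3\eta$ for some $j\in\mathcal N_i$ has $\sigma_i=0$. Until some robot reaches the gate, we therefore have $V_j-V_i\le3\eta$ on every edge, and
\[
\max_iV_i-\min_iV_i\le3\eta D<1 .
\]
So no robot reaches the gate before all have entered $\mathcal C$. By Lemma~\ref{lem:modes}, they have all entered by the time $t_1$ defined above. Afterward, every robot with the largest $V_i$ counts down at unit rate, and no robot counts down faster. The last arrival thus occurs by $t_1+10$, and the spread does not increase.
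\end{proof}

In this setting each $V_j$ is $1$-Lipschitz in time. The proposition therefore covers sampled or delayed messages that are at most $\eta$ old.

\section{Conclusion and Future Work}

With exact communication and a shared turning-time bound $\tau$, the choice of virtual time decides how memoryless simultaneous arrival scales. Greedy max-consensus on the Dubins time needs an initial time-to-go of order $\tau\log D$ to be optimal for all fleets on an undirected graph, and this order suffices. The virtual time $r+r^2\phi/24$ gives arrival from every initial state, in the plane and in space. It also gives exact optimality once $t^*\ge35\tau$, on strongly connected networks of any size.

The best constant in place of $35$ remains open, as does the greedy threshold for fleets with equal turning rates. Other natural steps are to remove the shared bound $\tau$, to include terminal headings and collision avoidance, and to test the finite-gain law in flight.

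\end{document}
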